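\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}

\title{Persuasion with Several Scores:\\ Sharp Fluid Bounds on the Gain from Reputation Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arcaklioglu and Eksin showed that, in a fluid limit, a long-run sender judged
by one honesty score cannot gain by building credibility and then spending it,
and has nothing to manage if receivers correct for undetected lies. We
determine how far these conclusions extend when the same record is
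exponentially averaged at $d$ speeds. In the fluid limit, for every monotone
Lipschitz purchase rule and at all speeds, the sender's payoff is at most an
explicit supremum over $d$ credibility levels. Nested cycles approach this
bound as the speeds separate, if the sender may display its best score or if
receivers are suitably sorted, with the more tolerant having longer memories.
When the prior of high quality is $p$, the worst-case ratio of the sender's
value to the best single-level value is exactly the root $C\in[1,d]$ of
$p(C-1)=(1-p)(1-C/d)^d$. This ratio does not depend on the detection
probability, and the worst case is a population that does correct for
undetected lies. If instead the speeds $\omega_1<\dots<\omega_d$ are fixed and
the prior varies, the worst-case ratio is exactly
$d-\sum_{j<d}\omega_j/\omega_{j+1}$. The main tool is a pathwise inequality
showing that exponential averages of one signal obey the Hill--Kertz prophet
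inequality, although they do not form a martingale.
\end{abstract}

\section{Introduction}

A sender who cannot commit to a signaling rule is believed only as far as its
record warrants, and on a platform that record reaches buyers as a score. A
standing worry is that the sender will earn a good score, cash it in, and start
again. Arcaklioglu and Eksin \cite{ae} give a clean reason not to worry. In
their model the score is an exponential average of honest disclosures and
detected lies. In the limit of slow adjustment, no policy beats holding the
score at one level \cite[Theorem~1]{ae}. If receivers also correct for the
lies that escape detection, no policy beats the better of always telling the
truth and always lying \cite[Proposition~2]{ae}. The limiting value does not
involve the speed of the average, so one might expect both conclusions to
survive when several speeds are in use at once.

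Consider a seller whose units are of high quality with probability $0.3$, on a
marketplace that computes a long-term and a short-term score and lets the
seller advertise either one. Buyers correct for undetected lies and have the
symmetric losses of \cite{ae}: when the advertised score indicates a lying rate
$u$, a share $0.3/(0.3+0.7u)$ of them accept a claim of high quality. Every
constant lying rate then sells $0.3$ units per period. Now let the seller
misrepresent every lemon during spells that fill $35\%$ of the time, and be
honest in between. The spells are long for the short-term score and short for
the long-term one. During a spell the seller shows the long-term score, and
$55\%$ of the buyers buy. Between spells it shows the short-term score, and
nearly every good unit sells. Sales rise to about
$0.35\times0.55+0.65\times0.3\approx0.39$. The same gain arises without any
choice of display if tolerant buyers watch the long-term score and cautious
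buyers watch the short-term one.

Thus two scores, each immune to cycles, can be exploited together. We ask by
how much, and answer exactly in the fluid limit, for any number of scores. The
lower bound places cycles inside cycles, one for each additional score. The
harder part is the upper bound. When speeds are comparable the scores lead and
lag one another, and the sender might profit from these lags. We show that it
never earns more in this way than it can approach with widely separated speeds.

\subsection{Related Work}

\paragraph{Reputation and rating systems.} The closest work is \cite{ae}, from
which we take the model, the receiver populations and the accounting identity
of Lemma~\ref{lem:account}. That identity is of the kind used for most rapid
approach paths \cite{spence}. Applied to each of $d$ scores separately, the
bound of \cite{ae} gives a factor $d$, which we replace by the sharp factors.
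Cycles with limited records and Bayesian receivers appear in \cite{liu}, the
choice of a single averaging window is studied in \cite{aperjis}, and defenses
against strategic oscillation are proposed in \cite{trustguard}.

\paragraph{Discrimination over time.} The idea that one public sequence can be
designed to look different to agents with different memories goes back at least
to Piccione and Rubinstein \cite{piccione}. Cyclic prices discriminate among
consumers with reference effects in \cite{wang}, and nested sales discriminate
by patience in \cite{besbes}. A related literature asks when a principal can
beat its commitment value against a learning agent \cite{deng, lin}. Our
reduction to a worst-case population is the equal-revenue argument familiar
from pricing, and an expression of the form $d-\sum\omega_j/\omega_{j+1}$,
with fares in place of speeds, governs online booking \cite{ball}.

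\paragraph{Maximal inequalities.} Hill and Kertz \cite{hill} found the sharp
bound on the expected maximum of a bounded martingale of given length. Our
nested cycle lays out in time the kind of martingale that is extremal there,
one that at each step either rises or drops to zero. Our upper bound is
pathwise, in the spirit of \cite{acciaio}. It cannot be quoted from martingale
theory, because exponential averages at comparable speeds are not a martingale.
The rising sun lemma \cite{riesz} does apply to them, but it does not see the
number of scores. To our knowledge Lemma~\ref{lem:lead}, which fills this gap,
is new.

\subsection{Contributions}

The following results concern the fluid model with monotone Lipschitz purchase
rules. For fixed relative speeds, the optimal value of the unapproximated chain
is within $O(\sqrt\rho)$ of the fluid value, where $\rho$ is the step size
(Proposition~\ref{prop:chain}).

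\begin{itemize}
\item \emph{The value of $d$ scores.} For every one-score purchase rule, we
find the supremum of the sender's value over all speeds and all monotone ways
of extending the rule to $d$ scores (Theorems~\ref{thm:upper}
and~\ref{thm:nested}). The case $d=1$ is the fluid bound of \cite{ae}.

\item \emph{The sharp factor at a given prior.} The bound of \cite{ae} must be
multiplied by exactly $C_d(p)$, which equals $2/(1+\sqrt p)$ for two scores.
The de-biasing receivers of \cite{ae} with symmetric losses are a worst case,
even under perfect detection (Theorem~\ref{thm:prior}).

\item \emph{The sharp factor at given speeds.} Over all priors, the factor is
exactly $d-\sum_{j<d}\omega_j/\omega_{j+1}$ (Theorem~\ref{thm:speeds}). When
the optimal level of \cite{ae} is interior, any two distinct speeds allow a
strict gain against a suitably sorted population
(Proposition~\ref{prop:two}).

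\item \emph{Other averages.} No finite family of averages with nonincreasing
weights, sliding windows included, gives the sender more than the limit of our
bound as $d\to\infty$ (Proposition~\ref{prop:kernels}).
\end{itemize}

Section~\ref{sec:model} describes the model and Section~\ref{sec:analysis}
proves the bounds. Section~\ref{sec:numerical} evaluates them at the parameters
of \cite{ae}, and Section~\ref{sec:conclusion} lists what remains open. The
Appendix connects the fluid model to the chain.

\section{General Model}\label{sec:model}

In each period the sender holds a unit that is of high quality with probability
$p\in(0,1)$, independently of the past, and meets a new receiver. A good unit
is always announced as good. A lemon is either disclosed, in which case it does
not sell, or announced as good. Such a lie is detected with probability
$\gamma\in(0,1]$, independently of everything else. So far this is the model of
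\cite{ae}. We change only the number of scores.

\subsection{Trust Dynamics}

Fix relative speeds $0<\omega_1<\dots<\omega_d$ and a step size
$\rho\le1/\omega_d$. The scores $r_1,\dots,r_d$ start at a common value
$r_0\in(0,1]$. A disclosed lemon moves $r_j$ to $r_j+\rho\omega_j(1-r_j)$, a
detected lie moves it to $(1-\rho\omega_j)r_j$, and any other period leaves it
unchanged. All scores therefore summarize the same record, and $r_1$ has the
longest memory. Write
\begin{equation}
D(r):=1-(1-\gamma)r,\qquad \nu(r):=1-(1-p\gamma)r,\qquad
\hat u(r):=\frac{1-r}{D(r)} .
\end{equation}
Lying about a fraction $\hat u(r)$ of lemons gives every score zero drift at
$r$. At that rate a unit is announced as good with probability
$p+(1-p)\hat u(r)=\nu(r)/D(r)$.

\subsection{Receiver Strategies}

A unit announced as good sells with probability $Q(r_1,\dots,r_d)$. Throughout,
the \emph{purchase rule} $Q:[0,1]^d\to[0,1]$ is Lipschitz and nondecreasing in
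each score. We put $q(r):=Q(r,\dots,r)$, say that $Q$ \emph{extends} $q$, and
let $L$ be a Lipschitz constant of $q$. Holding all scores at $r$ earns
\begin{equation}
\bar\pi(r):=\frac{\nu(r)\,q(r)}{D(r)}
\end{equation}
per period, whichever extension is in use. The face-value and de-biasing
receivers of \cite{ae}, with median tolerance $M>0$, correspond respectively to
\begin{equation}
q(r)=\frac{pM}{pM+(1-p)(1-r)}
\qquad\text{and}\qquad
q(r)=\frac{pM}{pM+(1-p)\hat u(r)} .
\end{equation}
We denote the de-biasing rule at $M=1$, the case of symmetric losses, by
$q^\circ=pD/\nu$. For this rule $\bar\pi\equiv p$.

Two extensions are of particular interest. Under the \emph{best-score rule},
$Q=q(\max_jr_j)$, the sender chooses which score to display. By monotonicity
this is the largest extension of $q$. In a \emph{sorted population}, each
receiver watches one score and buys when it exceeds a personal cutoff, and $q$
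is the distribution function of the cutoffs. Given $s_1\le\dots\le s_{d-1}$,
receivers with cutoffs up to $s_1$ watch $r_1$, those with cutoffs in
$(s_1,s_2]$ watch $r_2$, and so on. Formally, $Q=\sum_jq_j(r_j)$ with
\begin{equation}
q_1(r)=q(r\wedge s_1),\quad
q_j(r)=\bigl[q(r\wedge s_j)-q(s_{j-1})\bigr]_+,\quad
q_d(r)=\bigl[q(r)-q(s_{d-1})\bigr]_+ ,
\label{eq:sorted}
\end{equation}
where $1<j<d$. As in \cite{ae}, purchase rules are behavioral assumptions and
are not derived from an equilibrium.

\subsection{Sender Policies and Objective}

A policy chooses the lying rate $u_n\in[0,1]$ of period $n$ as a function of
the history $\mathcal F_n$. Its payoff is the lower limit of expected sales per
period, and $\mathcal J_\rho^*(Q,\omega)$ is the supremum of this payoff over
policies. In the \emph{fluid model} the sender chooses a measurable path
$u:[0,\infty)\to[0,1]$, and
\begin{equation}
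\frac{dr_j}{dt}=\omega_j\,b(r_j,u),\qquad
b(r,u):=(1-p)\bigl[1-u-D(u)\,r\bigr].
\label{eq:fluid}
\end{equation}
Average sales up to time $T$ and the fluid value are
\begin{equation}
A_T(u):=\frac1T\int_0^T\bigl(p+(1-p)u\bigr)\,Q(r_1,\dots,r_d)\,dt,
\qquad
\V(Q,\omega):=\sup_u\,\liminf_{T\to\infty}A_T(u).
\end{equation}

\begin{proposition}[Finite steps]\label{prop:chain}
For fixed $p$, $\gamma$, $Q$ and $\omega$, we have
$\mathcal J^*_\rho(Q,\omega)=\V(Q,\omega)+O(\sqrt\rho)$ as $\rho\to0$.
\end{proposition}

The proof is a routine stochastic approximation argument, given in
Appendix~\ref{app:chain}. From now on we work in the fluid model.

\section{Analysis Under Several Speeds}\label{sec:analysis}

For levels $0<s_1\le\dots\le s_d\le1$, define
\begin{equation}
\Pi(s):=\bar\pi(s_1)+\frac{s_1}{D(s_1)}\sum_{j=2}^d
\frac{\nu(s_j)}{s_j}\bigl[q(s_j)-q(s_{j-1})\bigr],
\qquad V_d:=\sup_s\Pi(s).
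\label{eq:Vd}
\end{equation}
In particular $V_1=\max_r\bar\pi(r)$. Since $\nu(s)/s$ is decreasing and
$\nu\le D$, we have $\Pi(s)\le q(s_d)$, so $V_d\le1$.
Sections~\ref{sec:upper} and~\ref{sec:nested} prove that $V_d$ is the supremum
of $\V(Q,\omega)$ over all speeds and all extensions of $q$.
Sections~\ref{sec:prior} and~\ref{sec:speeds} derive the two sharp factors.

\subsection{Record Time and the Accounting Identity}

Censoring disappears from the dynamics if time is measured by entries in the
record. Define \emph{record time} $\tau$ by $d\tau=(1-p)D(u)\,dt$, and let
$x:=(1-u)/D(u)$ be the share of current entries that are honest. The time
change is bi-Lipschitz and $u=\hat u(x)$, so the sender may equally choose any
measurable $x(\tau)\in[0,1]$. Direct computation gives $D(u)D(x)=\gamma$ and
$D(u)\nu(x)=\gamma\bigl(p+(1-p)u\bigr)$. Hence, with a dot for $d/d\tau$ and
with $R$ the record time that corresponds to $T$,
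\begin{equation}
\dot r_j=\omega_j(x-r_j),\qquad
A_T=\frac{\int_0^R\nu(x)\,Q\,d\tau}{\int_0^RD(x)\,d\tau},\qquad
\int_0^RD(x)\,d\tau=\gamma(1-p)T .
\label{eq:record}
\end{equation}
All time averages below are taken in record time. The scores stay positive,
because $r_j(\tau)\ge r_0e^{-\omega_j\tau}$. The argument of
\cite[Theorem~1]{ae} now takes the following form.

\begin{lemma}[Accounting identity]\label{lem:account}
If $f$ is bounded and continuous on $(0,1]$, then for all $j$ and $R$,
\[
\Bigl|\int_0^R(x-r_j)\,f(r_j)\,d\tau\Bigr|\le\frac{\sup|f|}{\omega_j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:record} the integral equals
$\omega_j^{-1}\int_{r_0}^{r_j(R)}f(r)\,dr$.
\end{proof}

Thus $x$ may be replaced by $r_j$ in any reward that is affine in $x$ and
otherwise depends on $r_j$ alone. The lemma says nothing about rewards that
involve two scores.

\subsection{An Upper Bound at All Speeds}\label{sec:upper}

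Let $m_j:=\max_{i\le j}r_i$. The next lemma supplies a one-sided substitute for
Lemma~\ref{lem:account}. It says that, over the times at which a score is above
a given level and no slower score is, that score rises at least as much as it
falls.

\begin{lemma}[Faster scores lead]\label{lem:lead}
For every path $x$, every $j\ge2$, every $B\in(0,1)$ and every $R>0$,
\begin{equation}
\int_0^R\frac{\dot r_j}{r_j}\,\one\{m_{j-1}\le B<r_j\}\,d\tau\;\ge\;0 .
\label{eq:lead}
\end{equation}
\end{lemma}

\begin{proof}
Put $g_i:=(r_i-B)/\omega_i$ and $H:=\max_{i<j}g_i$. Then
$\dot g_i=x-B-\omega_ig_i$, the function $H$ is Lipschitz, and $H>0$ exactly
when $m_{j-1}>B$. At almost every time, $\dot H=\dot g_i$ for an index $i<j$
that attains the maximum. Since $\omega_i<\omega_j$, this gives
$\dot H\ge x-B-\omega_jH$ almost everywhere on $\{H>0\}$. Consequently,
\begin{equation}
e^{\omega_j\tau}(g_j-H)\ \text{ is nonincreasing on every interval on which }H>0 .
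\label{eq:monotone}
\end{equation}

Let $\Lambda:=[\ln(r_j/B)]_+$, which is Lipschitz in $\tau$, and let
$F:=\{\tau\in[0,R]:H(\tau)\le0\}$. The integral in \eqref{eq:lead} is
$\int_F\dot\Lambda\,d\tau$. We may assume that the closed set $F$ is nonempty.
Let $\tau_0$ and $\tau_1$ be its first and last points.

We claim that $\Lambda(\tau_0)=0$. If $r_0\le B$, then $\tau_0=0$ and the claim
is clear. If $r_0>B$, then $g_j(0)\le H(0)$ and $H>0$ on $[0,\tau_0)$, so
\eqref{eq:monotone} gives $g_j(\tau_0)\le H(\tau_0)=0$, and the claim follows.

Next let $(a,a')$ be a component of $[\tau_0,\tau_1]\setminus F$. Then
$H(a)=H(a')=0$, so \eqref{eq:monotone} gives
$g_j(a')\le e^{-\omega_j(a'-a)}g_j(a)\le[g_j(a)]_+$. Hence
$\Lambda(a')\le\Lambda(a)$. Summing over the components,
\[
\int_F\dot\Lambda\,d\tau
=\Lambda(\tau_1)-\Lambda(\tau_0)-\sum_{(a,a')}\bigl[\Lambda(a')-\Lambda(a)\bigr]\ge0 .
\qedhere
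\]
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For all speeds $\omega$, every extension $Q$ of $q$, every lying-rate path $u$
and every $T>0$,
\begin{equation}
A_T(u)\le V_d+\frac{1+(d-1)L}{\gamma(1-p)\,\omega_1T}.
\end{equation}
In particular, $\V(Q,\omega)\le V_d$.
\end{theorem}

\begin{proof}
By monotonicity, $Q\le q(m_d)=q(r_1)+\sum_{j\ge2}\Delta_j$, where
\[
\Delta_j:=q(m_j)-q(m_{j-1})=\int_0^1\one\{m_{j-1}\le B<r_j\}\,q'(B)\,dB .
\]
Since $q'\ge0$ and $\dot r_j/r_j$ is bounded on $[0,R]$, Lemma~\ref{lem:lead}
and Fubini's theorem give $\int_0^R(\dot r_j/r_j)\Delta_j\,d\tau\ge0$. Because
$\nu$ is affine with $\nu(0)=1$,
\begin{equation}
\nu(x)=x\,\frac{\nu(r)}{r}-\frac{x-r}{r}\qquad\text{for every }r>0 .
\label{eq:split}
\end{equation}
Take $r=r_j$, so that the subtracted term is $\dot r_j/(\omega_jr_j)$, and note
that $r_j=m_j$ whenever $\Delta_j\ne0$. This yields
\begin{equation}
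\int_0^R\nu(x)\,\Delta_j\,d\tau\le\int_0^Rx\,\frac{\nu(m_j)}{m_j}\,\Delta_j\,d\tau .
\label{eq:each}
\end{equation}

For $r\in(0,1]$, define
\[
\Phi(r):=\max_{r=s_1\le\dots\le s_d\le1}\;\sum_{j=2}^d
\frac{\nu(s_j)}{s_j}\bigl[q(s_j)-q(s_{j-1})\bigr].
\]
This function is continuous, and $0\le\Phi\le(d-1)L$. The running maxima
$m_1\le\dots\le m_d$ are admissible in $\Phi(r_1)$, so summing \eqref{eq:each}
gives
\[
\int_0^R\bigl[\nu(x)Q-V_dD(x)\bigr]d\tau
\le\int_0^R\bigl[\nu(x)q(r_1)+x\,\Phi(r_1)-V_dD(x)\bigr]d\tau .
\]
Only the slowest score remains on the right. The integrand there is affine in
$x$ with slope $f(r_1)$, where $f:=\Phi-(1-p\gamma)q+(1-\gamma)V_d$. By
\eqref{eq:Vd} it is nonpositive at $x=r_1$, so it is at most $(x-r_1)f(r_1)$.
Since $|f|\le1+(d-1)L$, Lemma~\ref{lem:account} bounds its integral by
$(1+(d-1)L)/\omega_1$. Dividing by $\int_0^RD(x)\,d\tau=\gamma(1-p)T$ completes
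the proof.
\end{proof}

\begin{remark}[A prophet inequality for exponential averages]
Let $d\ge2$. Hill and Kertz \cite{hill} proved that a martingale
$X_1,\dots,X_d$ with values in $[0,1]$ and mean $\bar x$ satisfies the sharp
bound
\[
\E\max_jX_j\le\bar x+(d-1)\,\bar x\,\bigl(1-\bar x^{1/(d-1)}\bigr).
\]
The same bound holds for the upper time average of $\max_jr_j$ whenever $x$ has
time average $\bar x$. Indeed, integrating \eqref{eq:lead} over $B$ gives
$\int(m_j-m_{j-1})\le\int x\,(1-m_{j-1}/m_j)$. By the AM--GM inequality,
$\sum_{j\ge2}(1-m_{j-1}/m_j)\le(d-1)(1-r_1^{1/(d-1)})$.
Lemma~\ref{lem:account} then replaces $x$ by $r_1$, and Jensen's inequality
replaces $r_1$ by $\bar x$. Yet the scores at a random time need not be a
martingale in $j$: for a sinusoidal $x$, the increment $r_2-r_1$ is positively
correlated with $r_1$.
\end{remark}

\subsection{Nested Cycles}\label{sec:nested}

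We now construct a policy that nearly attains the bound. The sender lies
without restraint in spells that only the slowest score averages out. The time
between these spells contains shorter spells that the two slowest scores
average out, and so on.

\begin{theorem}[Matching lower bound]\label{thm:nested}
Let $d\ge2$ and $K:=\min_{j<d}\omega_{j+1}/\omega_j$, and fix
$0<s_1\le\dots\le s_d\le1$. Let $Q$ be either the best-score rule or the
population sorted at $s_1,\dots,s_{d-1}$. Then there is a periodic path $u$
with
\begin{equation}
\liminf_{T\to\infty}A_T(u)\ge\Pi(s)-\frac{6dL}{\gamma\sqrt K}.
\label{eq:lower}
\end{equation}
Hence $V_d$ is the supremum of $\V(Q,\omega)$ over all speeds and all
extensions of $q$. The supremum is the same over sorted populations alone, and
under the best-score rule alone.
\end{theorem}

\begin{proof}
\emph{The schedule.} For $j<d$, let $\ell_j$ be the integer power of two with
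$\frac12<\ell_j\omega_j\sqrt K\le1$. These lengths are nonincreasing, so each
is a multiple of the next. We define sets $G_1\supseteq\dots\supseteq G_d$ of
record times, starting from $G_1:=[0,\infty)$. For $j<d$, call the nonempty
sets $G_j\cap[n\ell_j,(n+1)\ell_j)$ the \emph{pieces} of $G_j$, and let
$G_{j+1}$ consist of the initial fraction $s_j/s_{j+1}$ of every piece. By
induction, each piece is an interval that starts at $n\ell_j$. Put
\[
x_j:=s_j\one_{G_j},\qquad x:=x_d .
\]
The path $x$ has period $\ell_1$. The set $G_d$ fills a fraction $s_j/s_d$ of
each piece of $G_j$, so $x$ has mean $s_j$ on each such piece. The set $G_j$
has density $s_1/s_j$.

\emph{Score $j$ tracks $x_j$.} Let $z_j$ solve $\dot z_j=\omega_j(x_j-z_j)$
with $z_j(0)=r_0$. Then $r_d=z_d$. For $j<d$, the function $x-x_j$ vanishes off
$G_j$ and has integral zero over each piece, so its primitive is bounded by
$\ell_j$. Integration by parts gives
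\[
|r_j(\tau)-z_j(\tau)|
=\Bigl|\int_0^\tau\omega_je^{-\omega_j(\tau-a)}(x-x_j)(a)\,da\Bigr|
\le2\omega_j\ell_j\le\frac2{\sqrt K}.
\]
Between jumps of $x_j$, the difference $z_j-x_j$ decays at rate $\omega_j$.
Thus the initial condition and each jump contribute at most $1/\omega_j$ to
$\int|z_j-x_j|\,d\tau$. The function $x_1$ has no jumps. For $j\ge2$, the
long-run number of jumps of $x_j$ per unit of time is at most
$2/\ell_{j-1}\le4\omega_j/\sqrt K$. Altogether, the time average of
$|r_j-x_j|$ is at most $6/\sqrt K$.

\emph{The payoff.} For both purchase rules,
\[
Q(x_1,\dots,x_d)=q(s_1)+\sum_{j=2}^d\bigl[q(s_j)-q(s_{j-1})\bigr]\one_{G_j}.
\]
The time average of $\nu(x)\one_{G_j}$ is $(s_1/s_j)\nu(s_j)$, and that of
$D(x)$ is $D(s_1)\ge\gamma$. So the ratio in \eqref{eq:record} would tend to
$\Pi(s)$ if each $r_j$ were equal to $x_j$. Both rules are $L$-Lipschitz in each
score, and $\nu\le1$, which gives \eqref{eq:lower}. Letting $K\to\infty$,
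optimizing over $s$ and using Theorem~\ref{thm:upper} proves the rest.
\end{proof}

The construction explains \eqref{eq:Vd}. In the limit, the receivers with
cutoffs in $(s_{j-1},s_j]$ buy during a share $s_1/s_j$ of record time, and
while they buy, the score they watch is $s_j$. One public record thus delivers
a different honesty rate to each group.

\begin{remark}[Different memories alone are not enough]
If memory is independent of tolerance, then $Q=\sum_j\theta_jq(r_j)$ for weights
$\theta_j\ge0$ that sum to one. The case $d=1$ applies to each term, and the
value remains $V_1$. It also remains $V_1$ if receivers act on the worst score,
since then $Q\le q(r_1)$.
\end{remark}

\subsection{The Sharp Factor at a Given Prior}\label{sec:prior}

Let $C_d(p)$ be the solution in $[1,d]$ of
\begin{equation}
p\,(C-1)=(1-p)\Bigl(1-\frac Cd\Bigr)^{d}.
\label{eq:Cd}
\end{equation}
It exists and is unique, because on this interval the left side increases from
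zero and the right side decreases to zero.

\begin{theorem}[Sharp factor at a given prior]\label{thm:prior}
For every $\gamma\in(0,1]$, all speeds and every purchase rule,
\begin{equation}
\V(Q,\omega)\le C_d(p)\,\max_r\bar\pi(r).
\end{equation}
For the de-biasing rule $q^\circ$ we have $V_d=C_d(p)\,p$ and
$\max_r\bar\pi(r)=p$. Hence the factor cannot be lowered for any $d$, $p$ or
$\gamma$.
\end{theorem}

\begin{proof}
The case $d=1$ is Theorem~\ref{thm:upper}, so let $d\ge2$. With the convention
$q(s_0):=0$,
\[
\Pi(s)=\frac{s_1}{D(s_1)}\sum_{j=1}^d\frac{\nu(s_j)}{s_j}\bigl[q(s_j)-q(s_{j-1})\bigr].
\]
Since $\nu(s)/s$ is positive and decreasing, summation by parts shows that
$\Pi(s)$ is a nonnegative combination of the values $q(s_j)$. By the definition
of $V_1$, we have $q\le V_1D/\nu=(V_1/p)\,q^\circ$. In view of
Theorems~\ref{thm:upper} and~\ref{thm:nested}, it therefore suffices to compute
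$V_d$ for $q^\circ$.

Put $\zeta_j:=\gamma(1-p)s_j/\nu(s_j)$. Then $q^\circ(s_j)=p(1+\zeta_j)$, and
the admissible levels correspond to $0<\zeta_1\le\dots\le\zeta_d\le k$, where
$k:=(1-p)/p$. Substitution in \eqref{eq:Vd} gives
\[
\frac{\Pi(s)}p=1+\frac{\zeta_1}{1+\zeta_1}\sum_{j=2}^d\Bigl(1-\frac{\zeta_{j-1}}{\zeta_j}\Bigr).
\]
With $C=C_d(p)\in(1,d)$, the inequality $\Pi(s)\le Cp$ is therefore equivalent
to
\[
\frac{C-1}{\zeta_1}+\sum_{j=2}^d\frac{\zeta_{j-1}}{\zeta_j}\ge d-C .
\]
The $d$ terms on the left have product
$(C-1)/\zeta_d\ge(C-1)/k=(1-C/d)^d$, so this follows from the AM--GM
inequality. Equality holds at $\zeta_j=k(1-C/d)^{d-j}$.
\end{proof}

Equation \eqref{eq:Cd} gives $C_1=1$ and $C_2=2/(1+\sqrt p)$. As $d$ grows,
$C_d(p)$ increases to
\begin{equation}
C_\infty(p)=1+W\Bigl(\frac{1-p}{e\,p}\Bigr),
\end{equation}
where $W$ is the Lambert function. As $p\to0$, we have $C_d(p)\to d$ and
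$C_\infty(p)\sim\ln(1/p)$. Against the receivers $q^\circ$, credibility
management is worthless with one score \cite[Proposition~2]{ae}. With several
scores, no population concedes a larger proportional gain. This gain is not a
rent from censoring, since it is the same at $\gamma=1$.

\subsection{The Sharp Factor at Given Speeds}\label{sec:speeds}

Theorem~\ref{thm:nested} uses widely separated speeds, but a platform chooses
its speeds and may keep them close. The protection this offers is measured by
\begin{equation}
\Gamma(\omega):=d-\sum_{j=1}^{d-1}\frac{\omega_j}{\omega_{j+1}}
\;\le\;1+\ln\frac{\omega_d}{\omega_1}.
\end{equation}

\begin{theorem}[Sharp factor at given speeds]\label{thm:speeds}
Fix $\omega$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] For every prior and every purchase rule,
$\V(Q,\omega)\le\Gamma(\omega)\max_r\bar\pi(r)$.
\item[(ii)] For $d\ge2$, there are sorted populations extending $q^\circ$ for
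which $\V(Q,\omega)/\max_r\bar\pi(r)\to\Gamma(\omega)$ as $p\to0$. A cycle with
one honest phase and one lying phase attains this limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v:=\nu(x)$ and $y_j:=\nu(r_j)$. These lie in $[p\gamma,1]$ and satisfy
$\dot y_j=\omega_j(v-y_j)$. Also $D=(1-\beta)\nu+\beta$, where
$\beta:=\gamma(1-p)/(1-p\gamma)\in(0,1]$.

(i) The quantity
\[
\frac{y_j(\tau)}{\omega_j}=\frac{\nu(r_0)e^{-\omega_j\tau}}{\omega_j}
+\int_0^\tau e^{-\omega_j(\tau-a)}v(a)\,da
\]
decreases in $j$, so $1/y_{j+1}\ge(\omega_j/\omega_{j+1})/y_j$. Therefore
\[
\max_j\frac1{y_j}\le\frac1{y_d}+\sum_{j<d}\Bigl[\frac1{y_j}-\frac1{y_{j+1}}\Bigr]_+
\le\frac1{y_d}+\sum_{j<d}\Bigl(1-\frac{\omega_j}{\omega_{j+1}}\Bigr)\frac1{y_j}.
\]
The coefficients on the right sum to $\Gamma$, and
$\int_0^R(v/y_j)\,d\tau=R+O(1)$ by Lemma~\ref{lem:account}. Since
$Q\le q(m_d)\le V_1\bigl(1-\beta+\beta\max_j1/y_j\bigr)$ and $\Gamma\ge1$,
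\[
\int_0^RvQ\,d\tau\le V_1\int_0^R\bigl[(1-\beta)v+\beta\Gamma\bigr]d\tau+O(1)
\le\Gamma V_1\int_0^RD(x)\,d\tau+O(1).
\]
By \eqref{eq:record}, this proves (i).

(ii) Define $P$ by $p=e^{-\omega_dP}$. Put $\omega_0:=0$ and
$h_j:=e^{-\omega_jP}$ for $0\le j\le d$, and sort the population at the levels
$s_j$ given by $\nu(s_j)=h_j$, $1\le j<d$. Since
$q^\circ=p(1-\beta+\beta/\nu)$, definition \eqref{eq:sorted} gives
\[
q_j(r_j)\ge p\beta\Bigl(\frac1{y_j}-\frac1{h_{j-1}}\Bigr)
\qquad\text{whenever }h_j\le y_j\le h_{j-1}.
\]
Let the sender alternate between $P$ units of record time with $x=1$ and one
unit with $x=0$. Each honest phase ends with $y_j\le p\gamma+h_j\le2h_j$. Each
lying phase ends with $y_j\ge c:=1-e^{-\omega_1}$, and during it $v=1$ and
$0\le\dot y_j\le\omega_j$. So for large $P$, group $j$ contributes to
$\int vQ\,d\tau$, in each lying phase, at least
\[
\frac{p\beta}{\omega_j}\int_{2h_j}^{c\,h_{j-1}}\Bigl(\frac1y-\frac1{h_{j-1}}\Bigr)dy
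\ge\frac{p\beta}{\omega_j}\Bigl[(\omega_j-\omega_{j-1})P-\ln\frac2c-1\Bigr].
\]
The sum over $j$ is $p\beta\,[\Gamma P-O(1)]$, with a constant that depends only
on $\omega$. One cycle contributes $\gamma P+1$ to $\int D(x)\,d\tau$. As
$p\to0$ we have $P\to\infty$ and $\beta\to\gamma$, so the payoff divided by
$\max_r\bar\pi(r)=p$ is at least $\Gamma-o(1)$. Part (i) gives the reverse
inequality.
\end{proof}

A strict gain requires neither a small prior nor a wide separation.

\begin{proposition}[Any two speeds suffice]\label{prop:two}
Suppose $\bar\pi$ has a maximizer $r^*\in(0,1)$ at which $q$ is differentiable
with $q'(r^*)>0$. Let $d=2$ and let $\omega_1<\omega_2$ be arbitrary. Then
$\V(Q,\omega)>\max_r\bar\pi(r)$ for the population sorted at $r^*$, and hence
also for the best-score rule.
\end{proposition}

\begin{proof}
Take $x(\tau)=r^*+\varepsilon\cos\tau$ with $\varepsilon>0$ small. Up to a
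vanishing transient, $r_j-r^*$ is a sinusoid of amplitude $\varepsilon\alpha_j$,
where $\alpha_j:=\omega_j/(1+\omega_j^2)^{1/2}$. Its positive and negative
parts each have time average $\varepsilon\alpha_j/\pi$. By
Lemma~\ref{lem:account}, $\nu(x)Q$ has the same time average as
$\nu(r_1)q_1(r_1)+\nu(r_2)q_2(r_2)$. Expanding \eqref{eq:sorted} around $r^*$,
this average is
\[
\nu(r^*)q(r^*)+\frac{\varepsilon}{\pi}\,\nu(r^*)\,q'(r^*)\,(\alpha_2-\alpha_1)+o(\varepsilon).
\]
The time average of $D(x)$ is $D(r^*)$, and $\alpha_2>\alpha_1$.
\end{proof}

The hypothesis holds for $q^\circ$, and for face-value receivers throughout the
interior regime of \cite[Lemma~2]{ae}. By Proposition~\ref{prop:chain}, the
strict gain persists on the chain for all sufficiently small $\rho$.

\subsection{Other Averaging Rules}

The sums in \eqref{eq:Vd} are lower Riemann--Stieltjes sums, so $V_d$ increases
to
\begin{equation}
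V_\infty:=\sup_{0<s\le1}\frac1{D(s)}\Bigl[\nu(s)q(s)+s\int_s^1\frac{\nu(B)}B\,q'(B)\,dB\Bigr].
\label{eq:Vinf}
\end{equation}
Riesz's rising sun argument \cite{riesz} shows that other recency-weighted
averages cannot push the sender beyond this limit.

\begin{proposition}[Nonincreasing weights]\label{prop:kernels}
Replace the scores in \eqref{eq:record} by finitely many averages
$r_j(\tau)=\int_0^\infty w_j(a)\,x(\tau-a)\,da$, where each $w_j$ is a
nonincreasing probability density and $x=r_0$ before time zero. Then
$\limsup_{T\to\infty}A_T\le V_\infty$ for every path and every extension of
$q$.
\end{proposition}

\begin{proof}
Setting $x=0$ before time zero changes each score by $o(1)$ as $\tau\to\infty$,
so we may do so. A nonincreasing density is a mixture of uniform densities on
intervals $[0,\ell]$. Hence every score is at most
$m(\tau):=\sup_{0\le a<\tau}(\tau-a)^{-1}\int_a^\tau x$.

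For $B\in(0,1)$, let $S(\tau):=\int_0^\tau(x-B)$ and
$Z(\tau):=S(\tau)-\min_{0\le a\le\tau}S(a)$. Then $m>B$ exactly when $Z>0$, and
$\dot Z=(x-B)\one\{Z>0\}$ almost everywhere. Thus
$\int_0^R(x-B)\one\{m>B\}\,d\tau=Z(R)\ge0$. Let $s$ be the mean of $x$ on
$[0,R]$. By \eqref{eq:split} with $r=B$,
\[
\frac1R\int_0^R\nu(x)\,\one\{m>B\}\,d\tau\le s\,\frac{\nu(B)}B .
\]
Finally, $Q\le q(m)\le q(s)+\int_s^1\one\{m>B\}\,q'(B)\,dB$, and $D(x)$ has mean
$D(s)$. If $s>0$, this gives $A_T\le V_\infty$. If $s=0$, then
$A_T=q(0)\le V_1\le V_\infty$.
\end{proof}

\section{Numerical Results}\label{sec:numerical}

We evaluate the formulas at the default parameters of \cite{ae}, namely
$p=\gamma=0.3$ and $M=1$. No simulation is involved, and for $d\ge2$ the values
are limits approached as the speeds separate. With one score, the sender earns
$0.4225$ against face-value receivers and $0.300$ against de-biasing receivers
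\cite{ae}.

\begin{table}[h]
\centering
\caption{The sharp factor, and the value against de-biasing receivers, at
$p=0.3$ and $M=1$.}
\label{tab:values}
\begin{tabular}{@{}lccccc@{}}
\toprule
Number of scores $d$ & 1 & 2 & 3 & 4 & $\infty$\\
\midrule
$C_d(p)$ & 1 & 1.292 & 1.373 & 1.410 & 1.514\\
$V_d$ for $q^\circ$ & 0.300 & 0.388 & 0.412 & 0.423 & 0.454\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:values} shows that the second score already accounts for more
than half of the possible gain. With four scores, the sender can earn more
against receivers who correct for censoring than it earns with one score
against receivers who do not. For face-value receivers, the levels
$s=(0.7,0.9)$ in \eqref{eq:Vd} give $V_2\ge0.480$, and $s=0.65$ in
\eqref{eq:Vinf} gives $V_\infty\ge0.557$.

\section{Conclusion}\label{sec:conclusion}

The single-level theorem of \cite{ae} is the first member of a family. In the
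fluid limit, $d$ exponential scores of one record are worth at most $d$
credibility levels to the sender, in the precise sense of \eqref{eq:Vd}, and
nested cycles show that this bound cannot be lowered. Correcting for censoring
does not by itself remove the gain. A platform can remove it by showing every
buyer the same exponential score, and can cap the factor at $\Gamma(\omega)$
through its choice of speeds.

Two questions remain. Our factors are sharp when either the prior or the speeds
are fixed. When both are fixed we have the upper bound
$\min\{C_d(p),\Gamma(\omega)\}$, and we do not know the exact constant. We have
also kept the behavioral receivers of \cite{ae}. A receiver who understood the
cycle, or who drew conclusions from the sender's choice of display, would call
for an equilibrium analysis.

\appendix
\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

\begin{proof}
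Constants may depend on $p$, $\gamma$, $Q$ and $\omega$, but not on the policy,
the path or the horizon.

Two solutions of \eqref{eq:fluid} driven by the same path approach each other
exponentially, at a rate of at least $\gamma(1-p)\omega_1$. Suppose the
restriction of $u$ to $[0,T]$ is repeated periodically. Since $Q$ is Lipschitz,
total sales in each repetition are then within a constant of those in the
first. Hence
\begin{equation}
A_T(u)\le\V(Q,\omega)+O(1/T)\qquad\text{for every path }u .
\label{eq:uniform}
\end{equation}

Call a policy and a possibly random path \emph{matched} if, for each $n$, the
restriction of the path to $[n\rho,(n+1)\rho)$ is $\mathcal F_n$-measurable and
has mean $u_n$. Every policy is matched with the path
$u(t)=u_{\lfloor t/\rho\rfloor}$. Every deterministic path is matched with the
policy that plays its means.

Fix a matched pair and an index $j$. Let $\delta_n$ be score $j$ of the chain in
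period $n$ minus the fluid score $r_j(n\rho)$. The conditional mean increment
of the chain at score $r$ is $\rho\omega_jb(r,u_n)$. The function $b$ is affine
in each argument, bounded by one, and $1$-Lipschitz in $r$. Therefore
\[
\delta_{n+1}=(1-\kappa_n)\delta_n+\eta_n+\xi_{n+1},
\qquad\kappa_n:=\rho\omega_j(1-p)D(u_n),
\]
where $\eta_n$ is $\mathcal F_n$-measurable with $|\eta_n|\le(\rho\omega_j)^2$,
and $\xi_{n+1}$ is a martingale difference with conditional variance at most
$(\rho\omega_j)^2$. We have $\gamma(1-p)\rho\omega_j\le\kappa_n\le1$, and by
convexity
$\bigl((1-\kappa_n)\delta_n+\eta_n\bigr)^2\le(1-\kappa_n)\delta_n^2+\eta_n^2/\kappa_n$.
Thus
\[
\E\,\delta_{n+1}^2\le\bigl(1-\gamma(1-p)\rho\omega_j\bigr)\,\E\,\delta_n^2+O(\rho^2).
\]
Since $\delta_0=0$, it follows that $\E\,\delta_n^2=O(\rho)$ uniformly in $n$.

The fluid scores move by $O(\rho)$ within a period, and the reward is affine in
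$u$ and Lipschitz in the scores. So expected average sales over the first $N$
periods equal $\E A_{N\rho}(u)+O(\sqrt\rho)$, uniformly in $N$. Starting from an
arbitrary policy and using \eqref{eq:uniform} gives
$\mathcal J_\rho^*\le\V+O(\sqrt\rho)$. Starting from an arbitrary deterministic
path gives $\mathcal J_\rho^*\ge\V-O(\sqrt\rho)$.
\end{proof}

\end{document}
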